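# Optimizing F-Measures with Misspecified Models: How Many Parameters Are Enough?

Claude

*Autonomous unpublished manuscript*

## Abstract

The decision-theoretic approach to F-measures fits a model of $n$ labels and makes the prediction that is best under the model. It can fail when the model is wrong. We determine how many parameters are needed for its predictions to be within $\epsilon$ of optimal under every joint distribution of the labels. Exact optimality is known to require order $n^2$ parameters for convex methods. We show that $\Theta(n\log^2(1/\epsilon))$ parameters are necessary and sufficient for small $\epsilon\ge 1/n$, and we also find the order for every $\epsilon<1/n$. The upper bound is attained by maximum likelihood in a tractable exponential family, and by least squares with a regret bound that does not depend on $n$. The lower bound holds for every convex surrogate loss, and for every estimator that is continuous in the distribution. The choice of parameters matters: knowing all label interactions of order $o(\sqrt n)$ still leaves a worst-case regret of at least $1/2-o(1)$.

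## 1. Introduction

F-measures score a predicted set by its overlap with a true set. They are standard in retrieval and multilabel classification and, under the name Dice score, in image segmentation. They do not decompose over labels, so the best prediction depends on the joint distribution of the labels.

Ye et al. (2012) compared two ways of optimizing them. Empirical utility maximization (EUM) tunes a classifier for its F-measure on training data. The decision-theoretic approach (DTA) fits a probability model and maximizes the expected F-measure under it. For independent labels, the optimal prediction consists of the labels with the largest marginal probabilities (Lewis, 1995), and Ye et al. proved that the two approaches agree asymptotically on i.i.d. data. In their experiments DTA was the more sensitive to misspecification, and they asked for the effect of an inaccurate model to be quantified.

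Misspecification is hard to avoid when labels are dependent, since a joint distribution has $2^n-1$ free parameters. Dembczyński et al. (2011) and Waegeman et al. (2014) showed that assuming independence can be very costly, and that even the best cut of the ranking by marginals can lose $1/6-o(1)$ in $F_1$. They also showed that $n^2+1$ parameters determine an optimal prediction. Consistent learning algorithms of this size were given by Dembczyński et al. (2013), Nowak et al. (2019) and Zhang et al. (2020). Recently, Zhang (2026a) proved that every exactly calibrated convex surrogate for $F_1$ has dimension $\Omega(n^2)$. This is too large when the labels are the pixels of an image, so segmentation methods assume independence (Dai & Li, 2023) or use approximations (Wang & Dai, 2026).

In this paper, we ask how large a model must be for DTA to lose at most $\epsilon$, however wrong the model is about the dependence among labels. The answer is $\Theta(\log^2(1/\epsilon))$ parameters per label once $n\ge1/\epsilon$. The quadratic cost appears only when $\epsilon$ is exponentially small in $n$.

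In Section 2, we state this result for the whole range of $\epsilon$. We then show that the usual models do not attain it. We find the exact minimax regret of predicting from marginals, replace the bound $1/6$ by the exact value $1/2$, and show that interactions of order $\sqrt n$ are needed for small regret. The upper bound instead uses marginals weighted by functions of the number of positive labels. An explicit version is already small: for $F_1$ with a million labels, twelve numbers per label guarantee 99.6% of the optimum under any dependence. The lower bound is topological, and it extends Zhang's quadratic bound from convex surrogates to all continuous estimators.

In Section 3, we give the corresponding learning algorithms and a nearly linear time prediction algorithm.

## 2. Theoretical Analysis

Let $\mathbf y,\mathbf s\in\{0,1\}^n$ be the true and predicted labels, where $n\ge2$. We write $|\mathbf y|$ for the number of ones in $\mathbf y$, $\|\cdot\|$ for the Euclidean norm, and $\mathrm I(\cdot)$ for an indicator. Fix $\beta\in(0,\infty)$, and let

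$$F(\mathbf s,\mathbf y)=\frac{(1+\beta^2)\,\mathbf s\cdot\mathbf y}{|\mathbf s|+\beta^2|\mathbf y|},\qquad F(\mathbf 0,\mathbf 0)=1 .$$

Let $\Delta$ be the set of all distributions on $\{0,1\}^n$. In applications, $P\in\Delta$ is the distribution of the labels given the input. Write $F(\mathbf s,P)=\mathrm E_PF(\mathbf s,\mathbf y)$ and $F^*(P)=\max_{\mathbf s}F(\mathbf s,P)$. The *regret* of $\mathbf s$ is $R(\mathbf s,P)=F^*(P)-F(\mathbf s,P)$.

Constants in $O$, $\Omega$ and $\Theta$ depend only on $\beta$. The proofs are collected in the supplement at the end.

### 2.1. The Number of Parameters

With unlimited data, a fitting procedure maps the true distribution to a parameter vector. A *summary* of dimension $d$ is a continuous map $\theta:\Delta\to\mathbb R^d$. It is *linear* if $\theta(P)=\mathrm E_P\phi(\mathbf y)$ for some $\phi$. It is *$\epsilon$-sufficient* if some map $h:\mathbb R^d\to\{0,1\}^n$ satisfies $R(h(\theta(P)),P)\le\epsilon$ for all $P\in\Delta$. The decoder $h$ is unrestricted. Continuity prevents $\theta$ from simply encoding the optimal prediction in one number.

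A *convex surrogate* of dimension $d$ consists of a convex set $C\subseteq\mathbb R^d$, a loss $\psi:C\times\{0,1\}^n\to[0,\infty)$ that is convex in its first argument, and a decoder $h:C\to\{0,1\}^n$. It is *$\epsilon$-calibrated* if, for every $P$ and every minimizing sequence $(u_j)$ of $\mathrm E_P\psi(\cdot,\mathbf y)$, we have $R(h(u_j),P)\le\epsilon$ for all large $j$. For $\epsilon=0$ this is the usual notion of calibration (Ramaswamy & Agarwal, 2016).

**Theorem 1.** *There are $\epsilon_0>0$ and $n_0=n_0(\beta)$ such that the following holds for $0\le\epsilon\le\epsilon_0$ and $n\ge n_0$. Let $\ell=\min\{n,\ln(1/\epsilon)\}$. The least dimensions of an $\epsilon$-sufficient summary, of an $\epsilon$-sufficient linear summary, and of an $\epsilon$-calibrated convex surrogate are all*

$$\Theta\Big(n\,\ell\,\min\Big\{\ell,\ \ln\frac{en}{\ell}\Big\}\Big).$$

There are three regimes.

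| Regret | Parameters per label |
|---|---|
| $1/n\le\epsilon\le\epsilon_0$ | $\Theta(\ell^2)$ |
| $e^{-n}\le\epsilon\le1/n$ | $\Theta(\ell\ln(en/\ell))$ |
| $\epsilon\le e^{-n}$ | $\Theta(n)$ |

### 2.2. Marginals and Low-Order Interactions

Fitting an independent model by maximum likelihood retains only the marginals $p_i=P(y_i=1)$. We can say exactly what these are worth.

**Theorem 2.** *Let $\tau=1/(1+\sqrt{1+\beta^2})$.*

*(a) The prediction $s_i=\mathrm I(p_i>\tau)$ has regret at most $1-\tau$ under every $P$. Every map from marginals to predictions has worst-case regret at least $1-\tau-o(1)$ as $n\to\infty$.*

*(b) Let $\beta=1$. Predict the $k$ labels with the largest marginals, where $k$ is chosen optimally for $P$. The supremum of the regret over $n$ and $P$ is $1/2$.*

Thus, when the dependence is unknown, a fixed threshold is asymptotically minimax. For $F_1$ the threshold is $\sqrt2-1$ and the regret is $2-\sqrt2\approx0.586$.

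The usual remedy is to add interaction terms to the model. Maximum likelihood in a log-linear model of order $D$ sees $P$ only through its *marginals of order $D$*, that is, the joint distributions of all sets of $D$ labels.

**Theorem 3.** *If $1\le D=o(\sqrt n)$, then every map from marginals of order $D$ to predictions has worst-case regret at least $1/2-o(1)$. For every $D$, some such map has regret at most $4e^{-2D/\sqrt n}$.*

In particular, pairwise models have order $n^2$ parameters and are little better than independent models in the worst case. The scale $\sqrt n$ arises for the same reason as in approximate inclusion-exclusion (Linial & Nisan, 1990).

### 2.3. Weighted Marginals

For $\mathbf y\neq\mathbf 0$, let $\bar{\mathbf y}=\mathbf y/\sqrt{|\mathbf y|}$, which is a unit vector. Let $c_\beta=(\beta+\beta^{-1})/2$ and $\kappa(k,x)=2\sqrt{kx}/(k+x)$. For nonzero $\mathbf s$ and $\mathbf y$,

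$$F(\mathbf s,\mathbf y)=c_\beta\,(\bar{\mathbf s}\cdot\bar{\mathbf y})\,\kappa(|\mathbf s|,\beta^2|\mathbf y|).\tag{1}$$

We expand $\kappa$ in the classical Takenaka–Malmquist system. Given nodes $\omega_1,\dots,\omega_r>0$, let

$$B_a(x)=\prod_{b=1}^a\frac{x-\omega_b}{x+\omega_b},\qquad e_a(x)=\kappa(x,\omega_a)B_{a-1}(x).$$

**Lemma 4.** *For $x>0$, $\sum_{a=1}^r e_a(x)^2\le1$. For nonzero $\mathbf s$ and $\mathbf y$,*

$$c_\beta\sum_{a=1}^r e_a(|\mathbf s|)\,e_a(\beta^2|\mathbf y|)\;\bar{\mathbf s}\cdot\bar{\mathbf y}=F(\mathbf s,\mathbf y)\big(1-B_r(|\mathbf s|)B_r(\beta^2|\mathbf y|)\big).$$

This suggests the linear summary $\theta(P)=\mathrm E_P\phi(\mathbf y)$ of dimension $rn+1$, where

$$\phi(\mathbf y)=\big(\mathrm I(\mathbf y=\mathbf 0),\ e_1(\beta^2|\mathbf y|)\bar{\mathbf y},\ \dots,\ e_r(\beta^2|\mathbf y|)\bar{\mathbf y}\big)\tag{2}$$

and the last $r$ blocks are zero at $\mathbf y=\mathbf 0$. Given an estimate $u=(u_0,u_1,\dots,u_r)$ of $\theta(P)$, define the scores

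$$\hat F(\mathbf 0,u)=u_0,\qquad \hat F(\mathbf s,u)=c_\beta\sum_a e_a(|\mathbf s|)\,\bar{\mathbf s}\cdot u_a\quad(\mathbf s\ne\mathbf 0).$$

**Theorem 5.** *Let $\delta=4\exp\big(-\pi^2r/\ln(4n\max\{\beta^2,\beta^{-2}\})\big)$. There are $r$ nodes such that, for all $P$, $u$ and $\mathbf s$,*

$$|\hat F(\mathbf s,u)-F(\mathbf s,P)|\le\delta F(\mathbf s,P)+c_\beta\|u-\theta(P)\|.$$

*Hence a maximizer of $\hat F(\cdot,u)$ has regret at most $2\delta F^*(P)+2c_\beta\|u-\theta(P)\|$. For $r=n$, there are nodes for which these bounds hold with $\delta=0$.*

For $\beta=1$, $n=10^6$ and $r=12$, we get $2\delta<0.004$. The approximation error is relative, so the guarantee remains meaningful for rare labels, where $F^*$ is small.

For fixed $\delta$, Theorem 5 needs $r$ to grow like $\log n$. To remove this factor, note that a label vector with few ones is sparse and can be compressed. Hsu et al. (2009) used compressed sensing on label vectors under a sparsity assumption. We need no such assumption, because we compress each dyadic range of $|\mathbf y|$ at its own rate. Only the largest $O(\log(1/\epsilon))$ ranges are left uncompressed.

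**Theorem 6.** *Let $0<\epsilon\le1/e$ and $\ell=\min\{n,\ln(1/\epsilon)\}$. There is a linear summary $\theta(P)=\mathrm E_P\phi(\mathbf y)$ of dimension $O(n\ell\min\{\ell,\ln(en/\ell)\})$, with $\|\phi(\mathbf y)\|\le3$, and there are scores $\hat F$ such that, for all $P$, $u$ and $\mathbf s$,*

$$|\hat F(\mathbf s,u)-F(\mathbf s,P)|\le\epsilon/2+160\,c_\beta\|u-\theta(P)\|.$$

*A maximizer $h(u)$ of $\hat F(\cdot,u)$ can be computed in polynomial time.*

For comparison, a Johnson–Lindenstrauss projection of the exact representation gives dimension $O(n/\epsilon^2)$, with no evident efficient decoder.

### 2.4. A Matching Lower Bound

We construct a large sphere of distributions in which opposite points have no good prediction in common. Let $C_\beta=8(1+\beta^2)(1+2\beta^{-2})$.

**Lemma 7.** *Let $q$ and $G$ be positive integers with $n\ge C_\beta q4^G$. There are $d^*\ge qGn/8$ and a continuous map $v\mapsto P_v$ from the unit sphere of $\mathbb R^{d^*}$ to $\Delta$ such that, for all $v$ and $\mathbf s$,*

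$$R(\mathbf s,P_v)+R(\mathbf s,P_{-v})>2e^{-62(q+G)}.$$

The construction starts from a distribution under which all supersets of a core set are optimal, an idea due to Zhang (2026a). We perturb it at $q$ values of $|\mathbf y|$ in each of $G$ dyadic ranges. The dimension grows with the product $qG$, while the exponent of the regret grows only with the sum $q+G$. This is the source of the squared logarithm.

**Lemma 8.** *Suppose that a continuous map $v\mapsto P_v$ on the unit sphere of $\mathbb R^{d^*}$ satisfies $R(\mathbf s,P_v)+R(\mathbf s,P_{-v})>2\epsilon$ for all $v$ and $\mathbf s$. Then every $\epsilon$-sufficient summary and every $\epsilon$-calibrated convex surrogate has dimension at least $d^*$.*

The proof uses the Borsuk–Ulam theorem, as DeVore et al. (1989) did for nonlinear approximation.

## 3. Algorithms

We describe two ways to learn the summaries, and then a fast way to predict from them.

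### 3.1. Maximum Likelihood

Ye et al. (2012) write $\mathrm{ML}^E$ for maximum likelihood followed by maximization of the expected F-measure. Consider the exponential family $Q_w(\mathbf y)\propto\exp(w\cdot\phi(\mathbf y))$, with $\phi$ from Theorem 6. The *fit* of this family to $P$ is the distribution $Q$ in its closure that maximizes $\mathrm E_P\ln Q(\mathbf y)$.

**Corollary 9.** *Let $Q$ be the fit to an arbitrary $P\in\Delta$. Then $|F(\mathbf s,Q)-F(\mathbf s,P)|\le\epsilon$ for all $\mathbf s$. In particular, an optimal prediction for $Q$ has regret at most $2\epsilon$ under $P$.*

The fit may be far from $P$ as a distribution, yet $\mathrm{ML}^E$ is nearly optimal. The fit of any exponential family is a function of a linear summary, so by Theorem 1 no family with a smaller order of parameters has this property.

The family is tractable. On $\{|\mathbf y|=t\}$ with $t\ge1$, the exponent has the form $\sum_iw_i(t)y_i$. The total weight of this set is therefore the coefficient of $z^t$ in $\prod_i(1+e^{w_i(t)}z)$. The probabilities $Q(y_i=1,|\mathbf y|=t)$ are obtained similarly, and the algorithm of Dembczyński et al. (2011) then finds the optimal prediction.

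### 3.2. Least Squares

Now let $(x,\mathbf y)$ have any joint distribution, and regress $\phi(\mathbf y)$ on the input $x$. This is the standard least squares reduction for discrete losses (see Nowak et al., 2019). Let $\mathcal E(u)$ be the excess of $\mathrm E\|u(x)-\phi(\mathbf y)\|^2$ over its minimum among measurable functions.

**Corollary 10.** *With $\phi$ and $h$ from Theorem 6, every measurable $u$ satisfies*

$$\mathrm E_x\,R\big(h(u(x)),P(\cdot\mid x)\big)\le\epsilon+320\,c_\beta\sqrt{\mathcal E(u)}.$$

This quantifies the effect of an inaccurate model of the dependence on $x$. Neither the constant nor the bound on the regression targets depends on $n$.

### 3.3. A Nearly Linear Time Algorithm

For the summary in eq. 2, the score is linear in $\mathbf s$ once $|\mathbf s|$ is fixed. It is also enough to try a geometric sequence of sizes.

**Algorithm 1** Predict from $u=(u_0,\dots,u_r)$, with accuracy $\eta\in(0,1]$

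1. Set $\mathbf s\leftarrow\mathbf 0$ and $\textit{best}\leftarrow u_0$.
2. For each $k\in\{\min(n,\lfloor(1+\eta)^j\rfloor):j=0,1,\dots\}$:
   - Compute $v\leftarrow c_\beta k^{-1/2}\sum_ae_a(k)u_a$.
   - If the sum of the $k$ largest entries of $v$ exceeds $\textit{best}$, set $\textit{best}$ to this sum and $\mathbf s$ to the indicator of these entries.
3. Return $\mathbf s$.

**Theorem 11.** *With the nodes of Theorem 5, Algorithm 1 uses $O(rn\eta^{-1}\log n)$ arithmetic operations. Its output has regret at most $(\eta+2\delta)F^*(P)+2c_\beta\|u-\theta(P)\|$.*

For any fixed relative accuracy, this is $O(n\log^2n)$ time under arbitrary dependence.

## 4. Conclusion

We determined, up to constant factors, the size of the smallest model that protects DTA against misspecified label dependence. For a fixed accuracy, a constant number of parameters per label is enough. These parameters relate each label to the number of positive labels, and low-order interactions cannot replace them.

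Several questions remain. We did not optimize constants, and our proof of Theorem 1 uses the very small value $\epsilon_0=e^{-250}$. The leading constant of $\log^2(1/\epsilon)$ is unknown. Our upper bound relies on the F-measure being linear in the overlap, so it does not cover the Jaccard measure, for which exact calibration needs exponential dimension (Zhang, 2026b). We have not evaluated the algorithms experimentally.

## Supplement: Proofs

We identify binary vectors with sets when convenient. Theorem 1 is proved after Lemma 8.

### Proof of Theorem 2

*Upper bound in (a).* Let $T=\{i:p_i>\tau\}$ and $S\ne T$. Put $a=|S\setminus T|$ and $b=|T\setminus S|$.

Suppose $a\ge b$, and let $\xi=|\mathbf y\cap(S\setminus T)|/a$. Since $|S|\ge|T|$,

$$F(S,\mathbf y)-F(T,\mathbf y)\le\frac{(1+\beta^2)a\xi}{|S|+\beta^2|\mathbf y|}\le\frac{(1+\beta^2)\xi}{1+\beta^2\xi}.$$

The right side is concave and increasing in $\xi$, and it equals $1-\tau$ at $\xi=\tau$. As $\mathrm E\xi\le\tau$, its expectation is at most $1-\tau$.

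Suppose $a<b$. Let $\zeta=|\mathbf y\cap(T\setminus S)|/b$ and $o=|\mathbf y\cap S\cap T|$. For $\mathbf y\ne\mathbf 0$, the function $g(v)=(1+\beta^2)(o+v)/(|S\cap T|+v+\beta^2|\mathbf y|)$ is increasing, so

$$F(T,\mathbf y)\ge\zeta g(b)\ge\zeta g(a)\ge\zeta F(S,\mathbf y).$$

Thus $F(S,\mathbf y)-F(T,\mathbf y)\le1-\zeta$, and this also holds for $\mathbf y=\mathbf 0$. Finally, $\mathrm E\zeta\ge\tau$.

*Upper bound in (b).* Let $S$ be optimal and $k=|S|$. We may assume $k\ge1$. Let $T$ consist of the $k$ labels with the largest marginals, and let $v=(|\mathbf y\cap S|-|\mathbf y\cap T|)/k\in[-1,1]$. Then $\mathrm Ev\le0$, and $F(S,\mathbf y)-F(T,\mathbf y)=2kv/(k+|\mathbf y|)$. This is at most $2v/(1+v)$ when $v>0$, and at most $0$ otherwise. In both cases it is at most $(1+v)/2$.

*Lower bounds.* Let $M\to\infty$. We use label 1, a set $H$ of $M$ labels, and at least $M$ *groups* of $M^2$ labels each, all disjoint. Other labels are always zero. Two facts hold uniformly in $\mathbf s$.

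(i) Suppose $\mathbf y$ consists of a subset of $\{1\}\cup H$ and one uniformly random group. Then

$$\mathrm EF(\mathbf s,\mathbf y)\le\frac{(1+\beta^2)(M+1+|\mathbf s|/M)}{|\mathbf s|+\beta^2M^2}=o(1).$$

(ii) If $|\mathbf s|>\sqrt M$, then $F(\mathbf s,\{1\})=o(1)$. If $|\mathbf s|\le\sqrt M$ and $|\mathbf y|=\Omega(M)$, then $F(\mathbf s,\mathbf y)=o(1)$.

Take exactly $M$ groups. Under $P^\rho$, let $\mathbf y=\{1\}$ with probability $1-\rho$, and otherwise let $\mathbf y$ be $H$ together with a random group. Then $F^*(P^\rho)\ge1-\rho$.

For (a), define $Q$ with the same marginals as $P^\tau$ as follows. The labels in $\{1\}\cup H$ are independent. The groups are all on with probability $\tau/M$, and all off otherwise. By the law of large numbers, $F(H,Q)\to(1+\beta^2)\tau/(1+\beta^2\tau)=1-\tau$. The same prediction $\mathbf s$ is made for both distributions. By (i) and (ii), $F(\mathbf s,P^\tau)=o(1)$ if $|\mathbf s|>\sqrt M$, and $F(\mathbf s,Q)=o(1)$ otherwise.

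For (b), take $\rho=1/2+1/M$, so that $H$ is ranked above label 1. A prefix of the ranking either omits label 1 or has more than $M$ labels. By (i) and (ii), its expected F-measure is $o(1)$. ∎

### Proof of Theorem 3

*Lower bound.* Use the labels of the previous proof with $MD^2$ groups. Since $D^2=o(n)$, we can let $M\to\infty$. As in Špalek (2008), we interpolate at squares. Every polynomial $f$ of degree at most $D$ satisfies $f(1)=\sum_{j=0}^DL_jf(Mj^2)$, where the $L_j$ are Lagrange coefficients and sum to one. For $j\ge1$,

$$|L_j|\le\frac1{Mj^2}\prod_{1\le i\le D,\ i\ne j}\frac{i^2}{|i^2-j^2|}=\frac1{Mj^2}\cdot\frac{2(D!)^2}{(D-j)!\,(D+j)!}\le\frac2{Mj^2}.$$

Consider the signed measure with mass $1$ at $1$ and mass $-L_j$ at $Mj^2$. Normalize its positive and negative parts to get distributions $\nu_1$ and $\nu_0$. Their first $D$ moments agree, and both $\nu_1(1)$ and $\nu_0(0)$ are $1-O(1/M)$.

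Let $J_b$ be the union of $N$ distinct uniformly chosen groups, where $N\sim\nu_b$. Given $N$, the probability that $i$ specified groups are chosen is a polynomial of degree $i$ in $N$. Hence $J_0$ and $J_1$ have the same marginals of order $D$.

Let $P$ be the equal mixture of $\{1\}\cup J_0$ and $H\cup J_1$. Let $Q$ be the equal mixture of $\{1\}\cup J_1$ and $H\cup J_0$. They have the same marginals of order $D$, and both have $F^*\ge1/2-o(1)$. By (i),

$$F(\mathbf s,P)\le\tfrac12F(\mathbf s,\{1\})+o(1),\qquad F(\mathbf s,Q)\le\tfrac12F(\mathbf s,H)+o(1).$$

By (ii), one of these is $o(1)$.

*Upper bound.* A rescaled Chebyshev polynomial $f$ of degree $D$ has $f(0)=1$ and

$$|f|\le2\Big(\frac{\sqrt n-1}{\sqrt n+1}\Big)^D\le2e^{-2D/\sqrt n}\quad\text{on }[1,n].$$

Approximate $F(\mathbf 0,\mathbf y)$ by $f(|\mathbf y|)$. For $\mathbf s\ne\mathbf 0$, approximate $F(\mathbf s,\mathbf y)$ by $F(\mathbf s,\mathbf y)(1-f(w))$, where $w=(|\mathbf s|+\beta^2|\mathbf y|)/(|\mathbf s|+\beta^2)$. The errors are at most $2e^{-2D/\sqrt n}$. Since $w$ divides $1-f(w)$, all these approximations are polynomials of degree at most $D$ in $\mathbf y$. Their expectations are therefore determined by the marginals of order $D$, and we predict a maximizer. ∎

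### Proof of Lemma 4

The identity

$$1-\frac{(k-\omega)(x-\omega)}{(k+\omega)(x+\omega)}=\frac{2\omega(k+x)}{(k+\omega)(x+\omega)}$$

gives $e_a(k)e_a(x)=\kappa(k,x)\big(B_{a-1}(k)B_{a-1}(x)-B_a(k)B_a(x)\big)$. Summing over $a$ gives $\sum_ae_a(k)e_a(x)=\kappa(k,x)(1-B_r(k)B_r(x))$. The first claim follows by setting $k=x$, and the second follows from eq. 1. ∎

### Proof of Theorem 5

We use the following bound on Zolotarev's extremal rational function (Beckermann & Townsend, 2017). For $0<a<b$, there are $r$ nodes in $[a,b]$ such that

$$\max_{x\in[a,b]}B_r(x)^2\le4\exp\big(-\pi^2r/\ln(4b/a)\big).$$

Take $a=\min\{1,\beta^2\}$ and $b=n\max\{1,\beta^2\}$. Then $|B_r(|\mathbf s|)B_r(\beta^2|\mathbf y|)|\le\delta$ for nonzero $\mathbf s$ and $\mathbf y$. For $r=n$, the nodes $\beta^2,2\beta^2,\dots,n\beta^2$ make this product zero.

By Lemma 4, $|\hat F(\mathbf s,\theta(P))-F(\mathbf s,P)|\le\delta F(\mathbf s,P)$, and the left side vanishes for $\mathbf s=\mathbf 0$. By the first claim of Lemma 4, $\hat F(\mathbf s,\cdot)$ is a linear functional of norm at most $c_\beta$. This proves the first bound. Applying it to the maximizer and to an optimal prediction proves the second. ∎

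### Proof of Theorem 6

Let $\delta=\epsilon/(802c_\beta)$ and $L=\lceil\log_3(1/\delta)\rceil$. For $0\le j\le\log_2n$, let $I_j=\{2^j,\dots,2^{j+1}-1\}$ and $r_j=\min\{2^j,L\}$.

*Expansion.* For each $j$, use the $r_j$ nodes $\omega_{j,a}=\beta^2(2^j+a-1)$, and denote the resulting functions by $e_{j,a}$ and $B_{j,a}$. Any $t,t'\in I_j$ satisfy $|t-t'|/(t+t')\le1/3$. Hence, for $t\in I_j$,

$$|e_{j,a}(\beta^2t)|\le3^{1-a},\qquad|B_{j,r_j}(\beta^2t)|\le\delta.\tag{3}$$

In the second bound, the left side is zero when $r_j=2^j$.

*Compression.* For $1\le K<n$, there is a matrix $A$ with $O(K\ln(en/K))$ rows such that $\frac12\|v\|\le\|Av\|\le\frac32\|v\|$ for all $v\in\mathbb R^n$ with at most $K$ nonzero entries. A scaled random sign matrix works with high probability (Baraniuk et al., 2008).

Let $K_j=2^{j+1}\lceil\delta^{-2}\rceil$, and let $A_j$ be such a matrix for $K_j$. If $K_j\ge n$, or if the matrix has more than $n$ rows, use the identity instead. Then, for every $v\in\mathbb R^n$,

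$$\|v\|\le2\|A_jv\|+4\|v\|_1/\sqrt{K_j}.\tag{4}$$

To see this, follow Candès et al. (2006) and split $v$ into pieces $v_0,v_1,\dots$ of $K_j$ coordinates each, in order of decreasing magnitude. Then $\sum_{i\ge1}\|v_i\|\le\|v\|_1/\sqrt{K_j}$, and $\|v_0\|\le2\|A_jv_0\|\le2\|A_jv\|+3\sum_{i\ge1}\|v_i\|$.

*The summary.* Let $\phi$ consist of $\phi_0(\mathbf y)=\mathrm I(\mathbf y=\mathbf 0)$ and the blocks $A_jg_{j,a}(\mathbf y)$ for $1\le a\le r_j$, where

$$g_{j,a}(\mathbf y)=\mathrm I(|\mathbf y|\in I_j)\,2^{a-1}e_{j,a}(\beta^2|\mathbf y|)\,\bar{\mathbf y}.$$

When $|\mathbf y|\in I_j$, the unit vector $\bar{\mathbf y}$ has at most $K_j$ nonzero entries. So eq. 3 gives $\|\phi(\mathbf y)\|^2\le\frac94\sum_{a\ge1}(4/9)^{a-1}<9$.

Let $A_j$ have $d_j\le n$ rows, so that the dimension is $1+\sum_jr_jd_j$. We bound it in two ways.

- Since $\sum_jr_j=O(\ell\ln(en/\ell))$, the dimension is $O(n\ell\ln(en/\ell))$.
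- There are $O(\ln(1/\epsilon))$ indices with $K_j\ge n$. The others satisfy $\sum_jd_j=O(\sum_jK_j\ln(en/K_j))=O(n)$, because $K_j$ doubles with $j$. Since $r_j=O(\ell)$, the dimension is $O(n\ell\ln(1/\epsilon))$.

These give the stated dimension. When $\ln(1/\epsilon)>n$, the first bound suffices.

*The scores.* Let $v_{j,a}=\mathrm E_Pg_{j,a}(\mathbf y)$. By eq. 3, it lies in the ball $\{v:\|v\|_1\le2^{(j+1)/2}\}$. Given $u$, choose $\hat v_{j,a}$ in this ball to minimize $\|A_jv-u_{j,a}\|$ up to additive error $\delta$. Write $\rho=\|u-\theta(P)\|$. Then $\|A_j(\hat v_{j,a}-v_{j,a})\|\le2\rho+\delta$, and eq. 4 gives

$$\|\hat v_{j,a}-v_{j,a}\|\le4\rho+10\delta.$$

Set $\hat F(\mathbf 0,u)=u_0$, which has error at most $\rho$. For $|\mathbf s|=k\ge1$, set

$$\hat F(\mathbf s,u)=c_\beta\sum_{j,a}2^{1-a}e_{j,a}(k)\,\bar{\mathbf s}\cdot\hat v_{j,a}.$$

With $v_{j,a}$ in place of $\hat v_{j,a}$, this sum is within $\delta$ of $F(\mathbf s,P)$, by Lemma 4, eq. 3 and $|B_{j,r_j}(k)|\le1$.

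Let $\xi_j=\beta^22^j/k$. Then $|e_{j,a}(k)|\le\kappa(k,\omega_{j,a})\le2\sqrt2\min\{\xi_j^{1/2},\xi_j^{-1/2}\}$. The sum of this bound over $j$ is at most $4\sqrt2/(1-2^{-1/2})<20$. Hence $\sum_{j,a}2^{1-a}|e_{j,a}(k)|\le40$, and

$$|\hat F(\mathbf s,u)-F(\mathbf s,P)|\le\delta+40c_\beta(4\rho+10\delta)\le\epsilon/2+160c_\beta\rho.$$

Each $\hat v_{j,a}$ is found by a convex quadratic program. For each $k$, the score is linear on $\{|\mathbf s|=k\}$ and is maximized by sorting. ∎

### Proof of Lemma 7

*Step 1: sizes.* Let $M=\lfloor n/(8(1+\beta^2)q4^G)\rfloor$. By the hypothesis on $n$, we have $n\ge32$, $\beta^2M\ge2$, and

$$\frac{n}{16(1+\beta^2)4^G}\le Mq\le\frac{n}{8(1+\beta^2)4^G}.\tag{5}$$

Let $r=qG$. Let $t_1<\dots<t_r$ be the integers $M2^g(q+i)$ with $0\le g<G$ and $0\le i<q$. Put $x_a=\beta^2t_a$ and $k_a=\lceil x_a\rceil$. The $t_a$ will be sizes of label vectors, and the $k_a$ will be sizes of predictions. Since $t_a<2^GMq$, eq. 5 gives $t_a,k_a\le n/4$.

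If $t_a=M2^g(q+i)$ and $a<r$, then $x_{a+1}-x_a=\gamma$, where $\gamma=\beta^2M2^g\ge2$. Also $k_{a+1}-k_a\ge\gamma/2$ and $x_{a+1}\le k_{a+1}\le3q\gamma$. Therefore

$$\ln\frac{x_{a+1}}{x_a}\ge\frac1{6q},\qquad\ln\frac{k_{a+1}}{k_a}\ge\frac1{6q}.\tag{6}$$

Moreover, $\sum_a1/x_a\le\sum_g1/(\beta^2M2^g)\le1$.

*Step 2: an interpolation bound.* We claim that, for every $z\in\mathbb R^r$, the function $f(k)=\sum_bz_b/(k+x_b)$ satisfies

$$\|z\|_\infty\le17e^{60q}\sum_ak_a|f(k_a)|.\tag{7}$$

The polynomial $f(k)\prod_j(k+x_j)$ has degree less than $r$. Interpolate it at $k_1,\dots,k_r$ and evaluate at $-x_b$. This gives

$$|z_b|\le\sum_a|f(k_a)|\,\frac{(k_a+x_a)(x_b+k_b)}{x_b+k_a}\prod_{j\ne a}\frac{k_a+x_j}{|k_a-k_j|}\prod_{j\ne b}\frac{x_b+k_j}{|x_b-x_j|}.$$

The leading fraction is at most $6k_a$. For the first product, use $x_j\le k_j$ and the identity $(k+k')/|k-k'|=\coth(\frac12|\ln k-\ln k'|)$. By eq. 6, its logarithm is at most

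$$2\sum_{j\ge1}\ln\coth\frac{j}{12q}\le24q\int_0^\infty\ln\coth x\,dx=3\pi^2q<30q.$$

For the second product, use $x_b+k_j\le(x_b+x_j)(1+1/x_j)$ and $\sum_j1/x_j\le1$. The same argument bounds its logarithm by $30q+1$. Since $6e<17$, eq. 7 follows.

*Step 3: the distributions.* Let $m=\lfloor x_1/2\rfloor$, so that $x_1/4\le m\le n/64$. Let $N=\lfloor(n-m)/2\rfloor\ge n/4$ and $n'=m+2N\ge n-1$. Divide $n'$ labels into a *core* of size $m$ and $N$ pairs $(i^+,i^-)$. The remaining label, if there is one, is always zero. Define

$$\mu_b=\frac{t_b}{n'+x_b},\qquad\alpha_b=\mu_b\Big(1+\frac{x_b}{m}\Big),\qquad\lambda=\Big(\sum_b\frac1{\mu_b}\Big)^{-1}.$$

Then $m\alpha_b+2N\mu_b=t_b$. As $x_b/m\le4\cdot2^G$, eq. 5 gives $\alpha_b\le5Mq4^G/n'\le1$. Also $\mu_b\ge Mq/(2n)$, so

$$\Lambda:=(1+\beta^2)\lambda\ge\frac1{32r4^G}.\tag{8}$$

For $z=(z_1,\dots,z_N)$ with each $z_i\in[-1,1]^r$, define $P^z$ by the following experiment.

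1. Choose $b\in\{1,\dots,r\}$ with probability $\lambda/\mu_b$.
2. Round $m\alpha_b$ randomly to an adjacent integer $W$ with the same mean. Note that $W\le\min\{m,t_b\}$.
3. Turn on $W$ uniformly chosen core labels, and choose $t_b-W\le N$ pairs uniformly.
4. In each chosen pair $i$, independently turn on $i^+$ with probability $(1+z_{i,b})/2$, and otherwise turn on $i^-$.

The distribution $P^z$ is continuous in $z$. Given $b$, we have $|\mathbf y|=t_b$, each core label has probability $\alpha_b$, and label $i^\pm$ has probability $\mu_b(1\pm z_{i,b})$.

Let $f_i(k)=\sum_bz_{i,b}/(k+x_b)$. If $\mathbf s$ has size $k$, with $m'$ core labels and $j$ paired labels, then

$$F(\mathbf s,P^z)=\Lambda\sum_b\frac{m'+j+x_bm'/m}{k+x_b}+\Lambda\sum_i(s_{i^+}-s_{i^-})f_i(k).\tag{9}$$

The first term is at most $\Lambda r$, with equality when $m'=m$ and $k=m+j$. The second term is odd in $z$. Hence, for every $\mathbf s$,

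$$F(\mathbf s,P^z)+F(\mathbf s,P^{-z})\le2\Lambda r.\tag{10}$$

*Step 4: the regret.* Suppose that $\|z_i\|_\infty=1$ for at least $N/2$ indices $i$. Fix $a$, and note that $k_a/2\le k_a-m\le N$. Predict the core, together with one label from each of the $k_a-m$ pairs with the largest $|f_i(k_a)|$. Within each pair, choose the label according to the sign of $f_i(k_a)$. By eq. 9,

$$F^*(P^z)\ge\Lambda r+\frac{\Lambda k_a}{2N}\sum_i|f_i(k_a)|.$$

Average this over $a$, apply eq. 7 to each $z_i$, and use eq. 8 and $r^2\le e^{q+G}$. This gives

$$F^*(P^z)-\Lambda r\ge\frac{\Lambda}{68re^{60q}}\ge\frac1{2176\,r^24^Ge^{60q}}>e^{-62(q+G)}.$$

The same holds for $-z$. With eq. 10, we get $R(\mathbf s,P^z)+R(\mathbf s,P^{-z})>2e^{-62(q+G)}$ for all $\mathbf s$.

*Step 5: the sphere.* Let $d^*=r\lceil N/2\rceil\ge qGn/8$. Read a unit vector $v\in\mathbb R^{d^*}$ as the coefficients of $r$ polynomials of degree less than $\lceil N/2\rceil$. For $1\le i\le N$, let $v(i)\in\mathbb R^r$ be their values at $i$.

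One of the polynomials is nonzero, so at least $\lceil N/2\rceil$ of the vectors $v(i)$ are nonzero. Let $\sigma(v)$ be the $\lceil N/2\rceil$-th largest of the numbers $\|v(i)\|_\infty$. It is positive, continuous and even in $v$. Define

$$z_i(v)=\frac{v(i)}{\max\{\|v(i)\|_\infty,\sigma(v)\}}.$$

The map $z(v)$ is continuous and odd, and it always satisfies the assumption of Step 4. Take $P_v=P^{z(v)}$. ∎

### Proof of Lemma 8

Let $d<d^*$. By the Borsuk–Ulam theorem, every continuous map from the unit sphere of $\mathbb R^{d^*}$ to $\mathbb R^d$ takes the same value at some pair $v,-v$. Thus a summary of dimension $d$ leads to the same prediction for some $P_v$ and $P_{-v}$. This prediction has regret greater than $\epsilon$ for one of them.

Now consider a convex surrogate of dimension $d$. Let $C_1\subseteq C_2\subseteq\cdots$ be nonempty compact convex sets whose union is the relative interior of $C$. The loss is continuous on each of them. Let $\theta_j(P)$ minimize $\mathrm E_P\psi(u,\mathbf y)+\|u\|^2/j$ over $C_j$. The minimizer is unique, so it is continuous in $P$. Hence there are $v_j$ and $u_j$ with $\theta_j(P_{v_j})=\theta_j(P_{-v_j})=u_j$.

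Pass to a subsequence along which $v_j\to v$. Since there are finitely many outcomes, $P_v\le(1+o(1))P_{v_j}$ pointwise. As $\psi\ge0$, every $u$ in the relative interior of $C$ satisfies, for large $j$,

$$\mathrm E_{P_v}\psi(u_j,\mathbf y)\le(1+o(1))\big(\mathrm E_{P_{v_j}}\psi(u,\mathbf y)+\|u\|^2/j\big).$$

The right side tends to $\mathrm E_{P_v}\psi(u,\mathbf y)$. A convex function has the same infimum on $C$ as on its relative interior. So $(u_j)$ is a minimizing sequence for $P_v$, and likewise for $P_{-v}$. If the surrogate were $\epsilon$-calibrated, then $h(u_j)$ would eventually have regret at most $\epsilon$ for both, a contradiction. ∎

### Proof of Theorem 1

*Upper bounds.* For $\epsilon>0$, apply Theorem 6 with $\epsilon/2$ in place of $\epsilon$. The resulting linear summary is $\epsilon$-sufficient. The loss $\|u-\phi(\mathbf y)\|^2$ is $\epsilon$-calibrated, because its minimizing sequences converge to $\theta(P)$. For $\epsilon=0$, use Theorem 5 with $r=n$. In this case a regret that tends to zero is eventually zero, since there are finitely many predictions.

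*Lower bounds.* Let $\epsilon_0=e^{-250}$ and $n_0=\max\{250,8C_\beta\}$, so that $\ell\ge250$. Choose

$$q=\Big\lceil\frac{\ell}{250C_\beta}\Big\rceil,\qquad G=\Big\lfloor\min\Big\{\frac{\ell}{124},\ \log_4\frac{n}{C_\beta q}\Big\}\Big\rfloor.$$

Then $q\le\ell/124$ and $C_\beta q\le\ell/250+C_\beta\le n/4$. It follows that $G\ge1$, $n\ge C_\beta q4^G$, and $e^{-62(q+G)}\ge e^{-\ell}\ge\epsilon$. By Lemmas 7 and 8, all three dimensions are at least $qGn/8$.

Finally, $q=\Omega(\ell)$, and

$$\log_4\frac n{C_\beta q}\ge\max\Big\{1,\ \log_4\frac n{2C_\beta\ell}\Big\}=\Omega\Big(\ln\frac{en}\ell\Big).$$

Hence $G=\Omega(\min\{\ell,\ln(en/\ell)\})$. ∎

### Proof of Corollary 9

On a finite space, the fit exists, is unique, and satisfies $\mathrm E_Q\phi=\mathrm E_P\phi$ (Della Pietra et al., 1997). By Theorem 6, both $F(\mathbf s,Q)$ and $F(\mathbf s,P)$ are then within $\epsilon/2$ of $\hat F(\mathbf s,\theta(P))$. ∎

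### Proof of Corollary 10

By Theorem 6, the regret at $x$ is at most $\epsilon+320c_\beta\|u(x)-\theta(P(\cdot\mid x))\|$. Since $\mathcal E(u)=\mathrm E_x\|u(x)-\theta(P(\cdot\mid x))\|^2$, the claim follows from the Cauchy–Schwarz inequality. ∎

### Proof of Theorem 11

The algorithm tries $O(\eta^{-1}\log n)$ sizes. Each costs $O(rn)$ operations, using linear time selection.

If an optimal prediction has size $k\ge1$, then some size in $[k,(1+\eta)k]$ is tried. Padding the optimal prediction to that size leaves at least a fraction $1/(1+\eta)\ge1-\eta$ of its F-measure. The empty prediction is also tried. So the algorithm maximizes $\hat F(\cdot,u)$ over a set that contains a prediction with regret at most $\eta F^*(P)$. Applying the first bound of Theorem 5 to this prediction and to the output completes the proof. ∎
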